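\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\p}{{\rm P}}
\newcommand{\np}{{\rm NP}}
\newcommand{\rp}{{\rm RP}}
\newcommand{\M}{{\cal M}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\prob}[3]{
\begin{description}
  \item[Name:] #1
  \item[Given:] #2
  \item[Question:] #3
\end{description}}

\begin{document}
\sloppy

\title{Trichotomies for Conformant Manipulation and Bribery under Pure Scoring Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a conformant attack on an election, every strategic vote must be a copy of a vote that has already been cast. Fitzsimmons and Hemaspaandra introduced conformant manipulation and conformant bribery and determined their complexity for several individual rules. They also proved a trichotomy theorem for a related problem, exact control by adding voters, with hardness under disjunctive truth-table reductions. We classify both conformant problems for every polynomial-time uniform pure scoring rule, in the same model of unweighted voters and nonunique winners. Each problem is in \p, equivalent to Exact Perfect Bipartite Matching, or \np-complete. All our \np-hardness reductions are many-one, and they strengthen the trichotomy for exact control to many-one completeness. Conformant bribery has the same classification as exact control, but conformant manipulation does not. For example, for $\langle \alpha,0,\dots,0,-1,-1\rangle$ with $\alpha>0$ it is \np-complete if $\alpha\le 2$ and in \p\ if $\alpha>2$, and for $\langle 1,1,0,\dots,0,-1\rangle$ it is equivalent to Exact Perfect Bipartite Matching.
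\end{abstract}

\section{Introduction}

A basic question about a voting rule is how hard it is to steer its outcome. The best-studied ways of doing so are manipulation~\cite{btt89}, where a coalition chooses its own votes, bribery~\cite{fhh09}, where an outside agent changes the votes of others, and control~\cite{btt92}, where the chair decides, for example, who takes part. Ideally one answers the question for a whole class of rules at once, since this shows which features of a rule cause hardness.

Fitzsimmons and Hemaspaandra~\cite{fh23} proposed \emph{conformant} versions of manipulation and bribery, in which the attacker may use only votes that already occur in the election. They showed that conformant manipulation is in \p\ for 3-approval and \np-complete for 4-approval, and that conformant bribery is \np-complete for 3-approval and 3-veto. For the rule first-last, $\langle 1,0,\dots,0,-1\rangle$, they showed that both problems are equivalent to Exact Perfect Bipartite Matching (EPBM). Their general result is a trichotomy theorem, over all pure scoring rules, for exact control by adding voters. Conformant manipulation reduces to exact control, so it inherits the algorithms from that theorem but none of the hardness. This left the conformant problems unclassified for most scoring rules, including Borda.

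The obstacle is that a hardness proof for a scoring rule usually relies on auxiliary votes that set up the scores. In control by adding voters these votes are registered, and the chair can do nothing with them. A conformant manipulator can copy any of them, and a conformant briber can also remove them. For most rules we get around this with a linear potential that makes every auxiliary vote useless to the attacker. For some rules the obstacle is real: any vote that gives the preferred candidate the points it needs is so good to copy that manipulation becomes easy.

We prove the following for polynomial-time uniform pure scoring rules. Table~\ref{tbl:all} gives an overview.
\begin{itemize}
\item We classify conformant manipulation (Theorem~\ref{thm:cm}). The classification has three infinite families of polynomial-time rules, a threshold at $\alpha=2\beta$ within the family $\langle\alpha,0,\dots,0,-\beta,-\beta\rangle$, and a second rule that is equivalent to EPBM.

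\item We classify conformant bribery (Theorem~\ref{thm:cb}). Up to ultimate equivalence, it is \np-complete for all but six rules.

\item We strengthen the trichotomy for exact control by adding voters~\cite[Theorem~5]{fh23}. Its hard cases were shown complete under disjunctive truth-table reductions, and we show that they are all complete under many-one reductions (Theorem~\ref{thm:cb}).

\item We give a scoring rule for which control by adding voters is \np-complete and conformant manipulation is in \p\ (Corollary~\ref{cor:separation}). The earlier example~\cite[Theorem~7]{fh23} was a hybrid rule designed for the purpose.
\end{itemize}

\section{Related Models}

Pure scoring rules were introduced by Betzler and Dorn~\cite{bd10} in their study of the possible winner problem. Hemaspaandra, Hemaspaandra, and Schnoor~\cite{hhs14} proved a dichotomy for control by adding voters over this class, and Hemaspaandra and Schnoor~\cite{hs16} did so for control by deleting voters and for standard bribery. Both extend Lin's results on approval and veto rules~\cite{lin11}.

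We use several ideas from these papers. From~\cite{hhs14} we take the separate treatment of vectors with many and with few exceptional coefficients, and the encoding of a triple by moving its elements to three exceptional positions. The need for setup votes that the attacker will not want to touch is central to~\cite{hs16}. Our matching algorithms follow the approach of~\cite{lin11}. We pass from manipulation to bribery by adding votes that must be bribed, as is done for Borda and first-last in~\cite{fh23}. We do not, however, use the hardness halves of the earlier dichotomies to prove ours.

The connection between voter control and EPBM is due to Fitzsimmons and Hemaspaandra~\cite{fh22}. EPBM goes back to Papadimitriou and Yannakakis~\cite{py82} and is in \rp~\cite{mvv87}. A recent preprint by Du~\cite{du26} claims that it is in \p. Nothing here depends on that claim. If EPBM is in \p, each of our trichotomies becomes a dichotomy with the same \np-complete cases.

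\section{Preliminaries}

An election has a candidate set $C$ and a profile $V$, which is a multiset of votes listed one by one. A vote is a linear order on $C$.

\subsection{Scoring Rules}

A scoring rule specifies, for each number $m$ of candidates, a rational vector $\langle\alpha_1,\dots,\alpha_m\rangle$ with $\alpha_1\ge\dots\ge\alpha_m$. A vote awards $\alpha_i$ points to the candidate in position $i$, and all candidates with the largest total win. Throughout, a \emph{pure scoring rule} is one whose $m$th vector is computable in time polynomial in $m$, and in which each vector arises from the previous one by inserting a coefficient. The rule $t$-approval gives $1$ to the top $t$ positions, and $t$-veto gives $-1$ to the bottom $t$ positions. All other positions get $0$.

We identify a vote $v$ with the vector of points that it awards. We write $v(c)$ for the points it gives to $c$, $V(c)$ for the score of $c$ in $V$, and $e_c$ for the unit vector of $c$.

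Two rules are \emph{ultimately equivalent} if, for all but finitely many $m$, their vectors agree up to a shift and a positive factor. For a bounded number of candidates, each of our problems can be solved in polynomial time by trying all multiplicities of the boundedly many possible votes. So ultimately equivalent rules have the same complexity.

The \emph{defect} of a vector is its length minus the multiplicity of a most frequent coefficient. A rule is \emph{wide} if its vectors have defect at least $6$ for all large $m$. For a list $U$ of nonzero integers, $R_U$ is the rule whose vectors consist of the entries of $U$ and zeros, in sorted order. For example, $R_{(1,-1)}$ is first-last. We write $\Sigma U$ for the sum of the entries. \emph{Whenever we write $R_U$, we assume that $U$ is empty or has greatest common divisor~$1$.}

\begin{lemma}\label{lem:shape}
Every pure scoring rule is wide or is ultimately equivalent to some $R_U$.
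\end{lemma}

\begin{proof}
Inserting a coefficient cannot lower the defect. So if the rule is not wide, its defect is eventually constant. From then on, each insertion repeats a most frequent coefficient. After one such insertion the most frequent coefficient is unique, and all later insertions repeat it. Shift this coefficient to $0$ and scale the others to coprime integers.
\end{proof}

We call $U$ \emph{rich} if it has at least three entries, or has two entries with different absolute values. The rules $R_U$ for which $U$ is not rich are exactly 0-, 1-, and 2-approval, 1- and 2-veto, and first-last.

We will use the following standard facts about a list $U$ with greatest common divisor $1$. There is a constant $z_0$ such that an integer $z$ is a sum of entries of $U$, with repetition allowed, in each of these cases:
\begin{itemize}
\item $U$ has a positive entry and $z\ge z_0$;
\item $U$ has a negative entry and $z\le -z_0$;
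\item $U$ has entries of both signs.
\end{itemize}
Such a sum with $O(|z|+1)$ terms can be found in time polynomial in $|z|$. Indeed, by B\'ezout's identity, every residue class modulo an entry $u$ contains a sum of entries, and adding copies of $u$ gives the first two cases. The third follows by combining them.

\subsection{Manipulative Actions}

The following problems are as in~\cite{fh23}. The voting rule is fixed in each.

\prob{Conformant Manipulation}%
{An election $(C,V)$, a number $k$ of manipulators (in unary), and $p\in C$.}%
{Can $p$ be made a winner by adding exactly $k$ votes, each a copy of a vote in $V$?}

\prob{Conformant Bribery}%
{An election $(C,V)$, a limit $k$, and $p\in C$.}%
{Can $p$ be made a winner by replacing at most $k$ votes, each with a copy of a vote in $V$?}

\prob{Exact Control by Adding Voters}%
{An election $(C,V)$, a profile $V'$ of unregistered votes, a number $k$, and $p\in C$.}%
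{Can $p$ be made a winner by adding a submultiset of $V'$ of size exactly $k$?}

In the conformant problems a vote may be copied any number of times. Control by Adding Voters is the last problem with ``at most'' in place of ``exactly.'' In Control by Replacing Voters~\cite{lnrvw15}, at most $k$ votes of $V$ are exchanged for equally many votes of $V'$. Conformant manipulation many-one reduces to exact control by adding voters, and conformant bribery many-one reduces to control by replacing voters~\cite[Theorems~3 and~11]{fh23}. For pure scoring rules all these problems are in \np.

\subsection{Computational Complexity}

\np-completeness always refers to polynomial-time many-one reductions. A disjunctive truth-table (dtt) reduction is a polynomial-time reduction that outputs a list of instances, at least one of which is positive exactly when the input is. We reduce from the following \np-complete version of 3-Dimensional Matching (see~\cite{gj79,py82} and~\cite[Section~3.3]{fh23}).

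\prob{3DM}%
{Disjoint sets $X,Y,Z$ of size $n$ and a set $\M\subseteq X\times Y\times Z$ in which every element lies in exactly three triples.}%
{Does $\M$ contain a \emph{matching}, that is, $n$ triples that cover each element once?}

Here $\|\M\|=3n$. By taking disjoint copies of the instance, we may assume that $n$ exceeds any given constant.

\prob{Exact Perfect Bipartite Matching (EPBM)}%
{A bipartite graph in which some edges are red, and a number $\rho$.}%
{Is there a perfect matching with exactly $\rho$ red edges?}

A $b$-matching of a multigraph is a set of edges that meets each vertex $x$ at most $b(x)$ times. A largest $b$-matching can be found in polynomial time~\cite{ej70,ger95}.

\section{Conformant Manipulation}\label{s:manipulation}

We begin with the device that restricts the attacker to the intended votes. Given weights $w(c)\ge0$, define the \emph{potential} of a vote by
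\[
\varphi(v)=\sum_{c\in C}w(c)\bigl(v(c)-v(p)\bigr).
\]
The potential of a profile is the sum of the potentials of its votes.

\begin{lemma}\label{lem:potential}
Let $\lambda$ and $\Lambda$ be the least and the greatest potential of a vote in $V$.
\begin{enumerate}
\item[(a)] If $\varphi(V)=-k\lambda$, then a successful conformant manipulation by $k$ manipulators uses only votes of potential $\lambda$.
\item[(b)] If $\lambda<\Lambda$ and $\varphi(V)=k(\Lambda-\lambda)$, then a successful conformant bribery with limit $k$ replaces exactly $k$ votes of potential $\Lambda$ with votes of potential $\lambda$.
\end{enumerate}
In both cases, every candidate of positive weight ends up tied with $p$.
\end{lemma}

\begin{proof}
If $p$ wins, the final profile has potential at most $0$, with equality only if all candidates of positive weight tie with $p$. Each manipulator contributes at least $\lambda$ to the potential, and each bribe lowers it by at most $\Lambda-\lambda$. So in both cases the final potential is at least $0$, and it equals $0$ only for the stated actions.
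\end{proof}

Our first reduction covers Borda and every other wide rule. It uses only the order of the coefficients, so their sizes do not matter.

\begin{theorem}\label{thm:wide}
Conformant Manipulation is \np-complete for every wide pure scoring rule.
\end{theorem}

\begin{proof}
Take an instance of 3DM and let $m=12n+3$, where $n$ is large enough that the $m$th vector has defect at least $6$. Normalize it so that $\alpha_1=1$ and $\alpha_m=0$. Call the $12n$ positions $3,\dots,m-1$ \emph{inner}.

We choose $3n$ inner positions, the \emph{homes}, and three more, the \emph{pivots}, so that no home has the same coefficient as a pivot. If some coefficient occupies at least $3n$ inner positions, take the homes from these. At least six positions have other coefficients, so at least three inner ones do, and they can serve as pivots. Otherwise, take any three inner positions as pivots. Fewer than $9n$ inner positions have the coefficient of a pivot, which leaves enough room for the homes.

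The candidates are $p$, $q$, $q'$, the elements of $X\cup Y\cup Z$, and $9n$ dummies, three of which are named $d_X,d_Y,d_Z$. Fix a base vote $p>q'>\cdots>q$ with the elements in the homes and $d_X,d_Y,d_Z$ in the pivots. For $t=(x,y,z)\in X\times Y\times Z$, obtain $v_t$ from the base vote by swapping $x$ with $d_X$, $y$ with $d_Y$, and $z$ with $d_Z$. Choose any $n$ disjoint triples in $X\times Y\times Z$, not necessarily in $\M$, and let $T$ be the profile of their votes $v_t$. The profile $V$ consists of the following votes.
\begin{itemize}
\item For each $t\in\M$, the vote $v_t$ and its $m-1$ proper cyclic shifts.
\item For each vote of $T$, its $m-1$ proper cyclic shifts, but not the vote itself.
\end{itemize}
There are $k=n$ manipulators. A vote and its proper shifts together give all candidates the same score. So there is a number $K$ with $V(c)=K-T(c)$ for all $c$.

Let $w(q)=2$ and $w(q')=1$, and let all other weights be $0$. Each $v_t$ has potential $\mu=\alpha_2-3\le-2$, and hence $\varphi(V)=-\varphi(T)=-k\mu$. A proper shift with $p$ in position $i$ has potential
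\begin{equation}\label{eq:shifts}
\begin{cases}
2(\alpha_{i-1}-\alpha_i)-(\alpha_i-\alpha_{i+1})\in[-1,2] & \text{if } 2\le i<m,\\
2\alpha_{m-1}+1 & \text{if } i=m.
\end{cases}
\end{equation}
This exceeds $\mu$. By Lemma~\ref{lem:potential}(a), successful manipulators cast only votes $v_t$ with $t\in\M$.

Let $S$ be any profile of $n$ such votes. The final score of $c$ is $K+S(c)-T(c)$. These scores have average $K$, and $p$ scores exactly $K$. So $p$ wins if and only if $S(c)=T(c)$ for all $c$. If an element $a$ occurs in $n_a$ of the triples used by $S$, then $S(a)-T(a)$ is $n_a-1$ times the nonzero difference between the coefficients of its pivot and its home. Thus if $p$ wins, the triples form a matching. Conversely, if they form a matching, then each candidate occupies each position equally often in $S$ and in $T$, and so $p$ wins.
\end{proof}

For the rules $R_U$ we separate the combinatorial part of the reduction from the task of setting up scores. A \emph{$U$-system} is a tuple $(Q,G,\tau,k)$ in which $Q$ is a finite set, $\tau\in\mathbb Z^Q$, $k\in\mathbb N$, and $G$ is a set of vectors in $\mathbb Z^Q$. Each vector in $G$ assigns the entries of $U$ to distinct elements of $Q$ and is zero elsewhere. Numbers are written in unary. The system is \emph{solvable} if $\tau$ is a sum of exactly $k$ members of $G$, with repetition allowed. We write $G(c)=\sum_{g\in G}g(c)$. The next lemma is proved in the appendix.

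\begin{lemma}\label{lem:system}
Fix a rich list $U$. From an instance of 3DM one can compute in polynomial time a $U$-system $(Q,G,\tau,k)$ with $\|Q\|\ge n$ and $k\ge n$ such that the following hold.
\begin{enumerate}
\item[(a)] The system is solvable if and only if there is a matching.
\item[(b)] A linear function that has the same value $\mu$ on all of $G$ has value $k\mu$ on $\tau$. In particular, $\sum_{c\in Q}\tau(c)=k\,\Sigma U$.
\item[(c)] All $|\tau(c)|$ and $|G(c)|$ are bounded by a constant depending only on $U$.
\end{enumerate}
\end{lemma}

There are two ways to put a system into an election. In the first, $p$ takes one positive entry of the rule and the system uses the rest.

\begin{lemma}\label{lem:guard}
Fix a rule $R_U$ and a positive entry $\pi$ of $U$, and let $U'$ be $U$ with that one entry removed. Let $(Q,G,\tau,k)$ be a $U'$-system with $\sum_c\tau(c)=k\,\Sigma U'$, and put $s=(\|G\|+k)\pi$. Suppose that $s\ge\max U$, and that either $U$ has a negative entry or $s-\tau(c)-G(c)\ge z_0$ for all $c\in Q$. Then one can compute in polynomial time an instance of $R_U$-Conformant Manipulation that is positive if and only if the system is solvable.
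\end{lemma}

\begin{proof}
The candidates are $p$, $q$, the elements of $Q$, and dummies. To \emph{award} an entry $u$ to a candidate means to add a vote that gives $u$ to that candidate and gives the other entries of $U$ to new dummies, who score in no other vote. Build $V$ as follows.
\begin{itemize}
\item For each $g\in G$, add the vote $g+\pi e_p$.
\item Award $\pi$ to $q$ a total of $\|G\|+k$ times.
\item Award to each $c\in Q$ entries that sum to $s-\tau(c)-G(c)$.
\end{itemize}
Then $V(p)=s-k\pi$, $V(q)=s$, and $V(c)=s-\tau(c)$ for $c\in Q$. Each dummy has at most $\max U\le s$ points. There are $k$ manipulators.

A solution of the system gives $k$ votes after which $p$, $q$, and all of $Q$ have score $s$, so $p$ wins. Conversely, $p$ must gain $k\pi$ points on $q$. The votes $g+\pi e_p$ gain $\pi$ each and no other vote gains anything, so all manipulators cast such votes. Then $p$ ends with $s$ points, and so each $c\in Q$ receives at most $\tau(c)$ points from the manipulators. Since $Q$ receives $k\,\Sigma U'=\sum_c\tau(c)$ points in total, each $c$ receives exactly $\tau(c)$.
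\end{proof}

\begin{theorem}\label{thm:guard}
If removing some positive entry from $U$ leaves a rich list, then $R_U$-Conformant Manipulation is \np-complete.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:system} to the remaining list. We have $s\ge n$, so for large $n$ parts (b) and (c) give the hypotheses of Lemma~\ref{lem:guard}.
\end{proof}

In the second way, the system uses all entries and $p$ never receives a positive number of points. We then need to set up scores without offering the manipulators anything better than $G$. The following lemma, also proved in the appendix, does this.

\begin{lemma}\label{lem:weights}
Fix a rich list $U$ that has greatest common divisor $1$ and a negative entry. There are a number $\mu<0$ and a finite set of positive numbers, both depending only on $U$, with the following property. The elements of each system $(Q,G,\tau,k)$ produced by Lemma~\ref{lem:system} can be given weights $w(c)$ from this set so that the following hold.
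\begin{enumerate}
\item[(a)] $\sum_{c\in Q}w(c)g(c)=\mu$ for every $g\in G$.
\item[(b)] Let $y\in\mathbb Z^Q$. If $U$ has no positive entry, assume that $y(c)\le-z_0$ for all $c$. Then, in time polynomial in $\|Q\|$ and $\max_c|y(c)|$, one can write $y$ as a sum of members of $G$ and of vectors $ue_c$, where $u$ is an entry of $U$ and $uw(c)>\mu$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:nonpositive}
If $U$ is rich and $\Sigma U\le0$, then $R_U$-Conformant Manipulation is \np-complete.
\end{theorem}

\begin{proof}
Let $U$ have $r$ entries, the least of which is $-\beta<0$. Take $(Q,G,\tau,k)$, $\mu$, and $w$ from Lemmas~\ref{lem:system} and~\ref{lem:weights}. The candidates are $p$, the elements of $Q$, and a set $D$ of $r+1$ dummies. We view the members of $G$ as votes. Candidates outside $Q$ have weight $0$, and we put $\Omega=\sum_{c\in Q}w(c)$. Let $J$ be a vote that gives $-\beta$ to $p$ and the other entries to dummies.

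Start with one copy of each $g\in G$ and $h$ copies of $J$, and put
\[
y(c)=-h\beta-\tau(c)-G(c)\qquad(c\in Q).
\]
Here $h=0$ if $U$ has a positive entry. Otherwise $h$ is a constant large enough that $y(c)\le-z_0$ for all $c$. Decompose $y$ by Lemma~\ref{lem:weights}(b) and add one vote per term, where a term $ue_c$ is completed to a vote by giving the other entries to dummies. The profile $V$ now satisfies
\begin{equation}\label{eq:scores}
V(c)=V(p)-\tau(c)\qquad(c\in Q).
\end{equation}

Next we ensure that no dummy beats $p$, using votes that give all $r$ entries to dummies. Such votes preserve~\eqref{eq:scores}. Let $H$ contain one vote for each injective assignment of the $r$ entries to $D$. It gives all dummies the same score, which has the sign of $\Sigma U$. If $\Sigma U<0$, add copies of $H$ until no dummy beats $p$.

If $\Sigma U=0$, then $U$ has a positive entry, so $h=0$ and $V(p)=0$. The scores in $Q$ sum to $-k\,\Sigma U=0$, and so the scores in $D$ also sum to $0$. Let $d\ne d'$ be dummies and let $u$ be an entry. Some vote of $H$ gives $u$ to $d'$ and $0$ to $d$. Swapping $d$ and $d'$ in this one vote turns $H$ into a profile with score vector $u(e_d-e_{d'})$. Since $1$ is a sum of entries, a constant number of such profiles moves one point from $d'$ to $d$. Repeat this until all dummies have score $0$. In either case we have added polynomially many votes.

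There are $k$ manipulators. If the system is solvable, they cast a solution, and $p$ wins by~\eqref{eq:scores}. For the converse, the potentials of the votes in $V$ are as follows.
\begin{itemize}
\item A member of $G$ has potential $\mu<0$.
\item A completed term $ue_c$ has potential $uw(c)>\mu$.
\item A vote that gives all entries to dummies has potential $0$.
\item The vote $J$ has potential $\beta\Omega>0$.
\end{itemize}
By~\eqref{eq:scores} and Lemma~\ref{lem:system}(b), $\varphi(V)=-k\mu$. By Lemma~\ref{lem:potential}(a), successful manipulators cast only members of $G$ and make all of $Q$ tie with $p$. By~\eqref{eq:scores}, their votes sum to $\tau$.
\end{proof}

We now turn to algorithms. We assume that $V$ is nonempty and $k\ge1$, since the other instances are trivial. If $\Sigma U>0$, every winner has a positive score. So for such rules we reject at once unless some vote of $V$ gives $p$ a positive number of points. We say that a vote $u$ \emph{dominates} a vote $v$ if $u(c)-u(p)\le v(c)-v(p)$ for all $c$. If $u$ occurs in $V$, a manipulator can then switch from $v$ to $u$ without harming $p$.

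\begin{theorem}\label{thm:easy}
Conformant Manipulation is in \p\ for each of the following rules.
\begin{enumerate}
\item $\langle\alpha,0,\dots,0,-\beta\rangle$ with $\alpha>\beta>0$.
\item $\langle\alpha,0,\dots,0,-\beta,-\beta\rangle$ with $\alpha>2\beta>0$.
\item $\langle\alpha,\beta,0,\dots,0\rangle$ with $\alpha>\beta>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
All three rules have a positive coefficient sum. For the first two, we may thus assume that some $u\in V$ ranks $p$ first. If $v$ does not rank $p$ first, then $u(c)-u(p)\le-\alpha<-\beta\le v(c)-v(p)$ for all $c\ne p$. So the manipulators need only votes that rank $p$ first. Each $c\ne p$ must then be vetoed, that is, given $-\beta$, at least
\[
d(c)=\max\bigl(0,\lceil (V(c)-V(p)-k\alpha)/\beta\rceil\bigr)
\]
times. It suffices to meet these demands with at most $k$ such votes, since any remaining manipulators can cast $u$.

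For the first rule, check that $\sum_c d(c)\le k$ and that each $c$ with $d(c)>0$ is vetoed in some vote that ranks $p$ first. For the second, form a multigraph with $k$ parallel edges for each pair that is vetoed in a vote ranking $p$ first. We need at most $k$ edges that meet each $c$ at least $d(c)$ times. Put $b(c)=\deg(c)-d(c)$ and reject if some $b(c)$ is negative. Otherwise, the complement of a largest $b$-matching is a smallest edge set that meets the demands.

For the third rule, suppose first that some vote ranks $p$ first. Extra copies of it never harm $p$, so we may replace ``exactly $k$'' by ``at most $k$.'' The question is then an instance of control by adding voters, with $k$ unregistered copies of each vote. That problem is in \p\ for this rule~\cite[Theorem~4.4]{hhs14}.

If no vote ranks $p$ first, we use an exchange argument similar to the one behind that theorem. Let $A$ be the set of candidates ranked first in a vote that ranks $p$ second, and let $h=\lceil\alpha/\beta\rceil$. Suppose $p$ wins in the end and is ranked second $N$ times. Then $N\ge1$, $p$ has $\beta N$ points, and the members of $A$ together have at least $\alpha N$ points. So we reject if $\|A\|<h$.

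Otherwise, take $h$ votes that rank $p$ second and have distinct first choices. Together they give $h\beta\ge\alpha$ points to $p$ and at most $\alpha$ to anyone else. They can therefore replace any $h$ manipulator votes that give $p$ nothing. So we may assume that fewer than $h$ manipulators give $p$ nothing, and we try all of the polynomially many choices for their votes. Let $t(c)$ be the score of $c$ after such a choice, and let $k'$ manipulators remain. Each of them gives $\beta$ to $p$ and $\alpha$ to a member of $A$ of our choosing, so $p$ ends with $s=t(p)+k'\beta$ points. The choice succeeds if and only if $t(c)\le s$ for all $c$ and $\sum_{a\in A}\lfloor(s-t(a))/\alpha\rfloor\ge k'$.
\end{proof}

One more rule needs its own argument. Control by adding voters is \np-complete for it~\cite{hhs14}, but conformant manipulation behaves as it does for first-last.

\begin{theorem}\label{thm:epbm}
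For $\langle1,1,0,\dots,0,-1\rangle$, Conformant Manipulation is polynomial-time many-one equivalent to EPBM.
\end{theorem}

\begin{proof}
Take an instance of EPBM with sides $A$ and $B$. We may assume that $\|A\|=\|B\|=n\ge1$ and $\rho\le n$. We subdivide the red edges to obtain a $(1,-1)$-system. Let $Q$ consist of the vertices and the red edges. For $a\in A$ and $b\in B$, a nonred edge $ab$ contributes $e_a-e_b$ to $G$, and a red edge $f=ab$ contributes $e_a-e_f$ and $e_f-e_b$. Let $\tau$ be $1$ on $A$, $-1$ on $B$, and $0$ on the red edges, and let $k=n+\rho$.

A sum of members of $G$ equals $\tau$ if and only if the two vectors of each red edge are used equally often and the edges used cover each vertex exactly once. The number of terms is then $n$ plus the number of red edges used. So the system is solvable if and only if the EPBM instance is positive. Lemma~\ref{lem:guard}, with $U=(1,1,-1)$ and $\pi=1$, completes this reduction.

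For the other direction, call $c\neq p$ a \emph{partner} if some vote of $V$ approves (gives a point to) both $p$ and $c$. We may assume that there is a partner. Suppose that $u$ approves $p$ and $c$, and that $v$ neither approves $p$ nor ranks $c$ last. Then $u$ dominates $v$, because $u(c)-u(p)=0\le v(c)-v(p)$ and $u(x)-u(p)\le-1\le v(x)-v(p)$ for $x\notin\{p,c\}$.

\emph{Case 1: there are at least two partners.} No vote ranks both of them last, so we may assume that all manipulators approve $p$. They must choose exactly $k$ vectors $e_a-e_b$, where $e_p+e_a-e_b$ occurs in $V$, whose sum is at most $h(x)=V(p)+k-V(x)$ at every $x\ne p$.

We express this as exact control for first-last. Add a candidate $d$, and let $L=\max(0,\max_x h(x))$. Register $L$ votes $e_p-e_d$ and, for each $x\notin\{p,d\}$, $L-h(x)$ votes $e_x-e_d$. The unregistered votes are $k$ copies of each available vector $e_a-e_b$. Then $p$ has $L$ points, $d$ has at most $0$, and $x$ stays at or below $L$ exactly when it gains at most $h(x)$. Exact control by adding voters for first-last many-one reduces to EPBM~\cite[Theorems~3 and~5]{fh22}.

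\emph{Case 2: there is exactly one partner $c$.} We decide this case in polynomial time and output a fixed instance with the same answer. By domination, the manipulators need only two kinds of votes from $V$. The first kind is $e_p+e_c-e_d$, with $d$ ranging over a nonempty set $D$. The second kind is $e_a+e_{a'}-e_c$, with $\{a,a'\}$ ranging over a set $E$ of pairs. Neither $D$ nor any pair in $E$ contains $p$ or $c$.

Try each number $j\le k$ of votes of the second kind. Then $p$ ends with $s=V(p)+k-j$ points, and we discard $j$ unless $V(c)+k-2j\le s$. For $x\notin\{p,c\}$, put $h(x)=s-V(x)$. The $k-j$ vetoes of the first kind can be distributed freely over $D$. So we need a multiset of $j$ pairs from $E$ whose degrees $\delta(x)$ satisfy
\begin{equation}\label{eq:excess}
\delta(x)\le h(x)\ \text{ for } x\notin D\cup\{p,c\},
\qquad
\sum_{x\in D}\max\bigl(0,\delta(x)-h(x)\bigr)\le k-j.
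\end{equation}
Let $K=k-j-\sum_{x\in D}\max(0,-h(x))$. Discard $j$ if $K<0$ or if $h(x)<0$ for some $x\notin D\cup\{p,c\}$. Otherwise put $b(x)=\max(0,h(x))$. Condition~\eqref{eq:excess} now says that $\delta$ exceeds $b$ only on $D$, and by at most $K$ in total.

Add a vertex $z$ with $b(z)=K$ to absorb this excess. For each pair in $E$ and each subset of its endpoints that lie in $D$, including the empty subset, create $j$ parallel edges in which those endpoints are replaced by $z$. Then~\eqref{eq:excess} can be satisfied if and only if this multigraph has a $b$-matching with $j$ edges, where a loop counts twice at $z$. To eliminate loops, try each possible number of them and lower $b(z)$ and the required number of edges accordingly.
\end{proof}

These results cover all remaining pure scoring rules.

\begin{theorem}\label{thm:cm}
Let $f$ be a pure scoring rule.
\begin{enumerate}
\item Conformant Manipulation is in \p\ if $f$ is ultimately equivalent to one of the following:
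\begin{itemize}
\item 0-, 1-, 2-, or 3-approval, or 1- or 2-veto;
\item $\langle\alpha,\beta,0,\dots,0\rangle$ or $\langle\alpha,0,\dots,0,-\beta\rangle$ with $\alpha>\beta>0$;
\item $\langle\alpha,0,\dots,0,-\beta,-\beta\rangle$ with $\alpha>2\beta>0$.
\end{itemize}
\item It is dtt equivalent to EPBM if $f$ is ultimately equivalent to first-last or to $\langle1,1,0,\dots,0,-1\rangle$.
\item It is \np-complete, under many-one reductions, for every other $f$.
\end{enumerate}
\end{theorem}

\begin{proof}~\begin{enumerate}
\item For 0-, 1-, and 2-approval and 1- and 2-veto, even exact control by adding voters is in \p~\cite[Theorem~5]{fh23}. The case of 3-approval is~\cite[Theorem~4]{fh23}. The rest is Theorem~\ref{thm:easy}.

\item This is~\cite[Theorem~6]{fh23} for first-last, and Theorem~\ref{thm:epbm} for the other rule.

\item We show that a rule not covered by Theorems~\ref{thm:wide}, \ref{thm:guard}, and~\ref{thm:nonpositive} is listed above. By Lemma~\ref{lem:shape}, we may assume that it is some $R_U$. If $U$ is not rich, the rule is listed. So let $U$ be rich. Then $\Sigma U>0$, and removing any positive entry leaves a list that is not rich. Hence $U$ has two or three entries.

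With two entries, $U$ is $(\alpha,\beta)$ or $(\alpha,-\beta)$ with $\alpha>\beta>0$. With three, removing any positive entry leaves two entries of equal absolute value. If all three are positive, this forces $U=(1,1,1)$. If exactly two are positive, it forces $U=(1,1,-1)$. If exactly one is positive, then $U=(\alpha,-\beta,-\beta)$, and $\Sigma U>0$ means that $\alpha>2\beta$.\qedhere
\end{enumerate}
\end{proof}

\begin{table}[t]
\centering
\small
\begin{tabular}{l|c|c|c}
& Conformant & Conf.\ bribery, & Control by\\
& manipulation & exact control & adding voters\\ \hline
0/1/2-approval, 1/2-veto & P & P & P\\
first-last & EPBM & EPBM & P\\
3-approval & P & NPC & P\\
$\langle\alpha,\beta,0,\dots,0\rangle$, $\alpha>\beta$ & P & NPC & P\\
$\langle\alpha,0,\dots,0,-\beta\rangle$, $\alpha>\beta$ & P & NPC & NPC\\
$\langle\alpha,0,\dots,0,-\beta,-\beta\rangle$, $\alpha>2\beta$ & P & NPC & NPC\\
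$\langle1,1,0,\dots,0,-1\rangle$ & EPBM & NPC & NPC\\
all other rules & NPC & NPC & NPC
\end{tabular}
\caption{Pure scoring rules up to ultimate equivalence, with $\beta>0$ throughout. NPC means \np-complete under many-one reductions, and EPBM means dtt equivalent to EPBM. The first three rows follow from earlier work, and the last column is from~\cite{hhs14}. For exact control, hardness under dtt reductions is from~\cite{fh23}.}
\label{tbl:all}
\end{table}

Control by adding voters is \np-complete for $\langle\alpha,0,\dots,0,-\beta\rangle$ whenever $\alpha$ and $\beta$ are positive and distinct~\cite[Theorem~4.2]{hhs14}. So this problem can be separated from conformant manipulation by a simple scoring rule.

\begin{corollary}\label{cor:separation}
For $\langle2,0,\dots,0,-1\rangle$, Conformant Manipulation is in \p\ while Control by Adding Voters is \np-complete.
\end{corollary}

\section{Conformant Bribery}\label{s:bribery}

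A briber chooses both which votes to remove and which votes to insert, and either choice can be hard. We first show that insertion is hard for the rules of Theorems~\ref{thm:wide} and~\ref{thm:nonpositive}.

\begin{theorem}\label{thm:insert}
Let $f$ be a wide pure scoring rule, or a rule $R_U$ with $U$ rich and $\Sigma U\le0$. Then Conformant Bribery and Exact Control by Adding Voters are \np-complete for $f$.
\end{theorem}

\begin{proof}
Exact control is hard because conformant manipulation many-one reduces to it. For bribery, take $V$, $k$, $\varphi$, and $\mu$ from the proof of Theorem~\ref{thm:wide} or~\ref{thm:nonpositive}. In both, $\mu$ is the least potential of a vote in $V$, and $\varphi(V)=-k\mu$. We first find a vote $J$ whose potential is larger than that of every vote in $V$ other than $J$.

For a wide rule, let $J$ be a vote $q>q'>\cdots>p$. It has potential $2+\alpha_2$. The defect exceeds $2$, so $1\ge\alpha_2>\alpha_{m-1}\ge0$. Hence $2+\alpha_2$ exceeds both $2$ and $2\alpha_{m-1}+1$, and so it exceeds $\mu$ and all the values in~\eqref{eq:shifts}. For $R_U$, use the vote $J$ from the proof of Theorem~\ref{thm:nonpositive}. Its potential $\beta\Omega$ grows at least linearly in $n$, while all other potentials are bounded by a constant. So it suffices to take $n$ large.

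Let $V^+$ be $V$ together with $k$ further copies of $J$, and let the bribe limit be $k$. Then $\varphi(V^+)=k(\varphi(J)-\mu)$. By Lemma~\ref{lem:potential}(b), a successful bribery replaces exactly $k$ copies of $J$ with votes of potential $\mu$. These votes occur in $V$, so the result is a successful conformant manipulation of $V$. Conversely, the briber can carry out any conformant manipulation of $V$ by bribing the $k$ added voters.
\end{proof}

When $\Sigma U>0$, insertion can be easy, as we saw in Theorem~\ref{thm:easy}. But removing a vote amounts to adding its negative, so we can apply the same lemmas to the list $-U$ and make removal hard.

\begin{theorem}\label{thm:remove}
If $U$ is rich and $\Sigma U>0$, then Conformant Bribery and Exact Control by Adding Voters are \np-complete for $R_U$.
\end{theorem}

\begin{proof}
Apply Lemmas~\ref{lem:system} and~\ref{lem:weights} to $-U$, and then negate $G$, $\tau$, and $\mu$. This gives a $U$-system $(Q,G,\tau,k)$ with all the properties in Lemma~\ref{lem:system}, positive weights $w(c)$, and a constant $\Lambda>0$ such that $\sum_c w(c)g(c)=\Lambda$ for all $g\in G$. Moreover, every $y\in\mathbb Z^Q$ whose coordinates are all at least $z_0$ can be efficiently written as a sum of members of $G$ and of vectors $ue_c$, where $u$ is an entry of $U$ and $uw(c)<\Lambda$.

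The candidates are $p$, the elements of $Q$, and dummies. Candidates outside $Q$ have weight $0$, and $\Omega=\sum_{c\in Q}w(c)$. Let $\alpha>0$ be the largest entry of $U$. Let $F$ be a vote that gives $\alpha$ to $p$ and the other entries to dummies reserved for $F$. By Lemma~\ref{lem:system}(c), we can choose $h\ge1$ with $h=O(k)$ so that, with $s=(h+k)\alpha$,
\[
y(c)=s+\tau(c)-kG(c)\ge z_0\qquad(c\in Q).
\]
The profile $V$ consists of the following votes.
\begin{itemize}
\item $h$ copies of $F$.
\item $k$ copies of each $g\in G$.
\item One vote for each term in the decomposition of $y$. A term $ue_c$ is completed by giving the other entries to new dummies, who score in no other vote.
\end{itemize}
Thus $V(p)=s-k\alpha$, and $V(c)=s+\tau(c)$ for $c\in Q$. The bribe limit is $k$.

Suppose the system has a solution. Since $V$ has at least $k$ copies of each member of $G$, we can replace the $k$ votes of the solution with copies of $F$. Afterwards $p$ and all of $Q$ have score $s$. A dummy reserved for $F$ has at most $(h+k)\alpha=s$ points, and any other dummy has at most $\alpha$. So $p$ wins.

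For the converse, note that the votes of greatest potential are exactly the members of $G$, with potential $\Lambda$. The vote $F$ has potential $\lambda=-\alpha\Omega$. All other potentials are bounded in absolute value by a constant, so for large $n$ the vote $F$ is the only vote of least potential. By Lemma~\ref{lem:system}(b),
\[
\varphi(V)=\sum_{c\in Q}w(c)\bigl(k\alpha+\tau(c)\bigr)=k\alpha\Omega+k\Lambda=k(\Lambda-\lambda).
\]
By Lemma~\ref{lem:potential}(b), a successful bribery replaces exactly $k$ members of $G$ with copies of $F$, and all of $Q$ then ties with $p$ at score $s$. So the removed votes sum to $\tau$.

For exact control, register $k$ copies of $F$, let $V$ be the unregistered votes, and require that exactly $\|V\|-k$ votes be added. Every election the chair can produce is the outcome of a conformant bribery of $V$ with limit $k$. The outcome that we built above from a solution is among them. So this instance too is positive if and only if the system is solvable.
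\end{proof}

\begin{theorem}\label{thm:cb}
Let $f$ be a pure scoring rule. The following hold both for Conformant Bribery and for Exact Control by Adding Voters.
\begin{enumerate}
\item The problem is in \p\ if $f$ is ultimately equivalent to 0-, 1-, or 2-approval, or to 1- or 2-veto.
\item It is dtt equivalent to EPBM if $f$ is ultimately equivalent to first-last.
\item It is \np-complete, under many-one reductions, for every other $f$.
\end{enumerate}
\end{theorem}

\begin{proof}~\begin{enumerate}
\item For exact control this is part of~\cite[Theorem~5]{fh23}. Conformant bribery reduces to control by replacing voters. That problem is trivial for 0-approval, and is in \p\ for 1-approval, 1-veto, and 2-veto~\cite{lnrvw15,enrryz21} and for 2-approval~\cite[Theorem~3]{fh23b}.

\item See~\cite[Theorems~5 and~15]{fh23}.

\item By Lemma~\ref{lem:shape}, every other rule is wide or is ultimately equivalent to some $R_U$ with $U$ rich. Theorems~\ref{thm:insert} and~\ref{thm:remove} cover these rules.\qedhere
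\end{enumerate}
\end{proof}

It is instructive to compare this with the dichotomy for standard bribery~\cite[Theorem~3.1]{hs16}. Every rule on the hard side of that dichotomy is hard for conformant bribery too. Conformity moves 3-veto (as was known~\cite{fh23}) and all rules $\langle0,\dots,0,-\beta,-\alpha\rangle$ with $\alpha>\beta>0$ from the easy side to the hard side.

\section{Conclusion}

We have classified conformant manipulation and conformant bribery for all pure scoring rules, and shown that the hard cases of exact control by adding voters are hard under many-one reductions. For a rule $R_U$, bribery and exact control are \np-complete as soon as $U$ is rich. Manipulation also depends on the sign of $\Sigma U$. When the sum is positive, the preferred candidate cannot win without support from some existing vote, and every manipulator can then copy that vote.

Our reductions end with $p$ in a tie, so the unique-winner model needs its own analysis. Conformant attacks with prices, with weighted voters, or in single-peaked electorates also remain to be classified.

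\appendix

\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:system}]
Consider the equations
\begin{equation}\label{eq:cover}
\sum_{t\in\M:\ c\in t}\xi_t=1\qquad(c\in X\cup Y\cup Z).
\end{equation}
Their nonnegative integer solutions are exactly the matchings. They always have the real solution with every $\xi_t=1/3$, and each real solution satisfies $\sum_t\xi_t=n$.

\emph{Lists with at least three entries.} Let $U=(u_1,\dots,u_r)$. Let $Q$ consist of $X$, $Y$, and disjoint copies $Z_3,\dots,Z_r$ of $Z$, and write $z^{(i)}$ for the copy of $z$ in $Z_i$. For each $t=(x,y,z)\in\M$, the set $G$ contains
\[
g_t=u_1e_x+u_2e_y+\sum_{i=3}^r u_ie_{z^{(i)}}.
\]
Let $\tau$ be $u_1$ on $X$, $u_2$ on $Y$, and $u_i$ on $Z_i$, and let $k=n$. The equation $\sum_t\xi_tg_t=\tau$ is equivalent to~\eqref{eq:cover}, which proves~(a). Taking $\xi_t=1/3$ expresses $\tau$ as a combination of $G$ whose coefficients sum to $k$, which proves~(b).

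\emph{Lists with two entries.} Let $U=(a,b)$ with $|a|<|b|$, and write $|a|/|b|=A/B$ in lowest terms. Then $B\ge2$. Also, $bA=aB$ if $ab>0$, and $bA=-aB$ if $ab<0$. Let $Q=X\cup Y\cup Z\cup\M$. For each $t=(x,y,z)\in\M$, the set $G$ contains the three vectors
\[
ae_t+be_x,\qquad ae_t+be_y,\qquad be_t+ae_z.
\]
In a combination of $G$, we denote their coefficients by $\xi_t$, $\eta_t$, and $\zeta_t$, respectively. The values of $\tau$ and $k$ are as follows.
\[
\begin{array}{c|cccc|c}
 & \tau\text{ on }X & \tau\text{ on }Y & \tau\text{ on }Z & \tau\text{ on }\M & k\\ \hline
ab<0 & b & (B-1)b & Aa & 0 & (B+A)n\\
ab>0 & b & (B-1)b & 2Aa & Ba & (B+2A)n
\end{array}
\]
Given a real solution $\xi$ of~\eqref{eq:cover}, set
\begin{equation}\label{eq:lift}
\eta_t=(B-1)\xi_t,\qquad
\zeta_t=\begin{cases}A\xi_t&\text{if }ab<0,\\ A(1-\xi_t)&\text{if }ab>0.\end{cases}
\end{equation}
Since each element lies in three triples and $\|\M\|=3n$, the resulting combination equals $\tau$ and its coefficients sum to $k$. With $\xi_t=1/3$ this proves~(b). With $\xi$ a matching it gives a solution of the system.

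Conversely, take nonnegative integer coefficients whose combination is $\tau$. The coordinates in $X$ and $Y$ give
\[
\sum_{t\ni x}\xi_t=1\qquad\text{and}\qquad\sum_{t\ni y}\eta_t=B-1.
\]
In particular, $\xi_t\le1$ and $\eta_t\le B-1$. Coordinate $t$ gives $A(\xi_t+\eta_t)=B\zeta_t$ if $ab<0$, and $A(\xi_t+\eta_t)=B(A-\zeta_t)$ if $ab>0$. Since $A$ and $B$ are coprime, $B$ divides $\xi_t+\eta_t$. So $(\xi_t,\eta_t)$ is $(0,0)$ or $(1,B-1)$, and~\eqref{eq:lift} holds. Substituting~\eqref{eq:lift} into the coordinates in $Y$ and $Z$, and using $B-1\ge1$, gives the remaining equations of~\eqref{eq:cover}. So $\xi$ is a matching, which proves~(a).

In both constructions, each element of $Q$ is in the support of exactly three members of $G$, and the values of $\tau$ depend only on $U$. This proves~(c).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:weights}]
Let $P$ be the sum of the positive entries of $U$, and let $N$ be the sum of the absolute values of the negative entries. We choose $\mu$, the weights, and a \emph{level} in $\{0,1,2\}$ for each element of $Q$, so that (a) and the following property hold.
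\begin{quote}
$(*)$ For each $c\in Q$ and each entry $u$, either $uw(c)>\mu$, or some $g\in G$ has $g(c)=u$ and has all its other nonzero coordinates on levels below that of $c$.
\end{quote}

\emph{At least two negative entries.} Here each element of $Q$ receives entries of only one sign from the members of $G$. Indeed, if $U$ has two entries then both are negative, and otherwise each element always receives the same entry. Give weight $1$ to the elements that receive negative entries, and weight $1/(P+1)$ to the others. Then (a) holds with
\[
\mu=-N+\frac{P}{P+1}<-(N-1)<0.
\]
Every entry is at least $-(N-1)$, since there are at least two negative ones, and every weight lies in $(0,1]$. So $uw(c)>\mu$ always holds. Put all elements on level $0$.

\emph{Exactly one negative entry.} This entry is $-N$. If $U$ has at least three entries, put the elements that receive $-N$ on level $1$ and all others on level $0$. If $U=(a,b)$ as in the previous proof, put $\M$ on level $1$. When $b<0$, put $Z$ on level $0$ and $X\cup Y$ on level $2$. When $a<0$, put $X\cup Y$ on level $0$ and $Z$ on level $2$.

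In each case, every $g\in G$ gives $-N$ to an element on some level $i\ge1$ and gives all positive entries to elements on level $i-1$. Also, every element above level $0$ receives $-N$ from some $g\in G$. Let $\mu=-N-1$, and give the elements on level $i$ the weight $w_i$, where
\[
w_0=1,\qquad w_i=\frac{Pw_{i-1}-\mu}{N}>0\quad(i=1,2).
\]
Then $Pw_{i-1}-Nw_i=\mu$, which is~(a). The first alternative of $(*)$ holds if $u>0$ or if $c$ is on level $0$. The second holds otherwise.

It remains to prove~(b). Build the sum by processing the elements of $Q$ in order of nonincreasing level. On reaching $c$, write $y(c)$ minus the current coordinate at $c$ as a sum of entries of $U$. This is possible if $U$ has both signs. If all entries are negative, then all elements are on level $0$ and only vectors $ue_{c'}$ with $c'\ne c$ have been used so far. The number to be represented is then $y(c)\le-z_0$, so it is again possible.

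For each summand $u$, add $ue_c$ if $uw(c)>\mu$, and otherwise add the member of $G$ given by $(*)$. This makes coordinate $c$ correct and changes no other coordinate on the same or a higher level. The number of terms used for $c$ is at most linear in the absolute value of the number represented, plus a constant. Since there are at most three levels, the total number of terms and the running time are polynomial.
\end{proof}

\end{document}
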